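\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\CM}{\overline{\mathcal M}}
\newcommand{\out}{\mathrm{out}}

\title{Function Space and Singular Points of Neural Networks\\ with Generic Polynomial Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study neural networks whose activation function is a generic polynomial of large degree. The architecture is arbitrary: it may involve several channels, strides, shared weights, skip connections and products. We determine when two networks compute the same function, and we find the kernel of the differential of the parametrization at every point. Near a network from which no neuron can be pruned, we describe the Zariski closure of the function space by a variety that does not depend on the activation. For fully connected networks of width at least two, the singular points of the function space are exactly the functions of narrower networks. For convolutional networks with any channels, strides and signal dimension, a function is a smooth point exactly when it determines its filters up to the order of the channels. For generic data, every critical point of the squared error loss is either a redundant parameter or a nondegenerate critical point lying over the smooth interior. The results on fibers and differentials also hold for almost every polynomial perturbation of any analytic activation.
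\end{abstract}

\section{Introduction}

\emph{Polynomial networks} are neural networks with a polynomial activation function. Their function spaces are semialgebraic, so basic questions about learning become questions of algebraic geometry \cite{KTB,invitation}. Three of them organize the subject. Which parameters give the same function? Where does the parametrization drop rank? Where is the function space singular? The answers explain which critical points of a loss are caused by the architecture \cite{TKB,LCN}. Kohn, Mont\'ufar, Shahverdi and Trager \cite{KMST} worked them out for linear convolutional networks with one channel and one-dimensional signals. They deduced that, for strides larger than one and generic data, the non-zero critical points of the squared error loss are smooth interior points. They proposed algebraic activations and higher-dimensional signals as next steps, with the aim of understanding general architectures.

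Nonlinear networks have since been treated one architecture at a time. For monomial activations of large degree, the fibers \cite{FRWY} and the critical points \cite{Occam} of fully connected networks are known. Single-channel convolutional networks are analyzed in \cite{SMK1}, and generic identifiability of residual networks is studied in \cite{DMK}. \emph{Generic} polynomials of large degree have a special status, since they serve as the algebraic model of a general activation. The closest work to ours is that of Shahverdi, Marchetti and Kohn \cite{SMK2}. For such activations they classify the singularities of single-channel convolutional networks. For fully connected networks they prove that the generic fiber is finite and that many subnetworks are singular. Whether there are other singular points remained open; see also \cite{DMK}. The critical points for generic polynomial activations are posed as a central question in \cite{Occam}, along with those of residual and attention networks.

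There is a parallel theory for $\tanh$. Its fibers are described in \cite{Sussmann,Fefferman,VB}, and the critical points of its fully connected networks in \cite{Fukumizu,GT}. Smoothness needs more than these two ingredients, because parameters that escape to infinity may produce further branches of the closure. For one hidden layer, this was ruled out in \cite{BGMP}.

In this paper we treat all architectures at once. We separate the activation from the \emph{wiring}, that is, the polynomials that feed each neuron. We show that a generic polynomial activation creates no coincidences beyond those visible in the wiring. This holds for equalities of functions and for limits (Theorem~\ref{thm:fibers}), and for differentials (Theorem~\ref{thm:diff}). It yields a smoothness criterion in which the activation does not appear (Theorem~\ref{thm:sing}). For convolutional and fully connected networks we classify all critical points and all singular points of the function space (Theorems~\ref{thm:cnncrit} and~\ref{thm:cnnsing}), which answers the two questions above on fully connected networks. We then show that the optimization theorem of \cite{KMST} survives in nonlinear convolutional networks exactly when every hidden layer has one channel (Theorem~\ref{thm:opt}). Finally, we prove that generic polynomials do model general analytic activations, as far as fibers and differentials are concerned (Theorem~\ref{thm:analytic}).

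Our method is to differentiate an identity between networks \emph{with respect to the activation}. This turns a problem about a deep composition into a linear relation among the values of a univariate polynomial, which interpolation can resolve. The argument also applies to parameters at infinity. Without products between neurons, it needs a degree that is cubic in the size of the network; the bound for monomials in \cite{Occam} is exponential in the depth. The principle that a generic polynomial satisfies no unexpected relations is familiar from the model theory of generic functions \cite{Zilber,Koiran}, and the interpolation step is Sylvester's classical argument for binary forms.

We do not treat activations of small degree or singular points of the Zariski closure outside the function space. For architectures other than convolutional and fully connected ones, our smoothness criterion covers only networks that cannot be pruned.

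\medskip
Section~\ref{sec:main} states the results. Section~\ref{sec:var} develops the variation of the activation. Sections~\ref{sec:closure}, \ref{sec:crit} and~\ref{sec:sing} deal with the Zariski closure, the critical points, and the singular and boundary points. Section~\ref{sec:opt} concerns the squared error loss, and Section~\ref{sec:analytic} non-polynomial activations.

\section{Main results}\label{sec:main}

We fix positive integers $d,m,N,e$. They are the input dimension, the output dimension, the number of neurons, and a degree bound. We write $x=(x_1,\dots,x_d)$.

\begin{definition}
A \emph{wiring} with $n\le N$ neurons is a tuple $F=(F_1,\dots,F_n,F_\out)$ with
\[
F_j\in\CC[x,h_1,\dots,h_{j-1}],\qquad F_\out\in\CC[x,h_1,\dots,h_n]^m,
\]
all of degree at most $e$. Given an activation $\sigma$, its \emph{neurons} and its \emph{function} are
\[
z_j=F_j\big(x,\sigma(z_1),\dots,\sigma(z_{j-1})\big),\qquad
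\nu(F)=F_\out\big(x,\sigma(z_1),\dots,\sigma(z_n)\big).
\]
We write $\U$ for the vector space of wirings with $N$ neurons, and $P=\dim\U$.
\end{definition}

A smaller wiring can be viewed in $\U$ by appending zero neurons. We have
\[
2N<P\le (N+m)\tbinom{d+N+e}{e}.
\]
Unless stated otherwise, the activation is
\begin{equation}\label{eq:sigma}
\sigma(z)=a_1z+\dots+a_rz^r,\qquad r\ge 6NP,
\end{equation}
and it is \emph{generic}: $a\in\RR^r$ avoids a proper algebraic subset that depends only on $d,m,N,e,r$. Coefficients that are algebraically independent over $\QQ$ always qualify. Neurons and functions are then polynomials of bounded degree, and convergence refers to their coefficients.

An \emph{architecture} is a polynomial map $\omega\colon\RR^p\to\U$ with real coefficients. Its \emph{parametrization} is $\mu=\nu\circ\omega$, and its \emph{function space} is $\M=\mu(\RR^p)$. Fully connected, convolutional, residual and recurrent networks have $e=1$. Gated layers and unnormalized attention need larger $e$.

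Let $\CM$ be the complex Zariski closure of $\M$. A function $f\in\M$ is \emph{singular} if it is a singular point of $\CM$, and \emph{smooth} otherwise. It is \emph{interior} if all real points of $\CM$ near $f$ lie in $\M$. A parameter $\theta$ is a \emph{critical point of $\mu$} if $d_\theta\mu$ has rank less than $\dim\M$.

\begin{definition}\label{def:prune}
The neuron $j$ can be \emph{pruned} from a wiring, without changing the function or the other neurons, in three situations:
\begin{enumerate}[(i)]
\item $F_j$ is a constant $\gamma$; substitute $\sigma(\gamma)$ for $h_j$.
\item $F_j=F_i$ for some $i<j$; substitute $h_i$ for $h_j$.
\item The variable $h_j$ does not occur in the wiring.
\end{enumerate}
A wiring is \emph{minimal} if no neuron can be pruned.
\end{definition}

Minimality is an open condition that does not involve $\sigma$. A permutation $\pi$ \emph{relabels} a wiring by moving $F_j$ to position $\pi(j)$ and renaming $h_j$ as $h_{\pi(j)}$. The tuple $\pi F$ may have to be evaluated in a different order, but it has the same function as $F$.

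\begin{theorem}\label{thm:fibers}
Let $F$ be a minimal wiring with $n$ neurons.
\begin{enumerate}[a)]
\item A wiring has the function $\nu(F)$ if and only if it can be pruned to a relabeling of $F$.
\item The function $\nu(F)$ is not a limit of functions of wirings with fewer than $n$ neurons.
\item If $n=N$ and $\nu(F^{(k)})\to\nu(F)$ with $F^{(k)}\in\U$, then $\pi_kF^{(k)}\to F$ for suitable relabelings $\pi_k$.
\end{enumerate}
\end{theorem}

Every wiring can be pruned to a minimal one, so part a) describes all fibers. No bound on the weights is assumed in b) and c).

To describe the differential, we introduce variables $h_1',\dots,h_N'$. For $F,\dot F\in\U$, define polynomials in $x,h,h'$ by
\begin{equation}\label{eq:forward}
\dot z_j=\dot F_j+\sum_{i<j}\frac{\partial F_j}{\partial h_i}\,h_i'\,\dot z_i,\qquad
\Delta_F(\dot F)=\dot F_\out+\sum_{i}\frac{\partial F_\out}{\partial h_i}\,h_i'\,\dot z_i .
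\end{equation}
Substituting $h_j=\sigma(z_j)$ and $h_j'=\sigma'(z_j)$ in $\Delta_F(\dot F)$ gives $d_F\nu(\dot F)$. Let $\overline\Delta_F(\dot F)$ be obtained by making only the obvious substitutions: identify $(h_i,h_i')$ with $(h_j,h_j')$ if $z_i=z_j$, and replace $(h_j,h_j')$ by $(\sigma(\gamma),\sigma'(\gamma))$ if $z_j$ is a constant $\gamma$. By Corollary~\ref{cor:indep}, the pruning steps (i) and (ii) detect all such neurons.

\begin{theorem}\label{thm:diff}
For all $F,\dot F\in\U$, we have $d_F\nu(\dot F)=0$ if and only if $\overline\Delta_F(\dot F)=0$. If $F$ is minimal, then $d_F\nu$ is injective. Hence, in every architecture, $\ker d_\theta\mu=\ker d_\theta\omega$ whenever $\omega(\theta)$ is minimal.
\end{theorem}

The \emph{wiring variety} $\W\subseteq\U$ of an architecture is the Zariski closure of $\omega(\RR^p)$. Let $\widehat\W=\bigcup_\pi\pi\W$ be the union of its relabelings. Neither variety depends on $\sigma$.

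\begin{theorem}\label{thm:sing}
Consider any architecture, and let $F=\omega(\theta)$ be minimal. Then $\nu$ is a homeomorphism from a neighborhood of $F$ in $\widehat\W$ onto a neighborhood of $\mu(\theta)$ in $\CM$. It is a holomorphic embedding on each copy $\pi\W$ through $F$. In particular, $\dim\M=\dim\W$, and $\mu(\theta)$ is smooth if and only if $F$ is a smooth point of $\widehat\W$.
\end{theorem}

These three theorems also hold if a constant $a_0$ is added to $\sigma$, because it can be absorbed by substituting $h_j+a_0$ for $h_j$.

\begin{example}
A residual network composes blocks $y\mapsto y+V_l\,\sigma(W_ly+b_l)$. With one vector of variables $h_l$ for each block, its wiring is
\[
F_l=W_l\Big(x+\sum_{i<l}V_ih_i\Big)+b_l,\qquad F_\out=x+\sum_iV_ih_i .
\]
All parameters occur as coefficients, so $\omega$ is an embedding and $\W$ is smooth. Thus no parameter with a minimal wiring is critical. For two blocks with one neuron each, the second copy of $\W$ passes through $F$ exactly when $W_2V_1=W_1V_2=0$. The blocks then commute, and the function is singular even when no neuron can be pruned.
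\end{example}

We now turn to convolutional networks on signals indexed by $\ZZ^D$. There are $L\ge2$ layers, with $C_0,\dots,C_L$ channels, finite windows $0\in K_l\subset\ZZ^D$, and strides $s_l\in\ZZ_{>0}^D$, which act coordinatewise. For a channel $c$ and a position $i\in\ZZ^D$, set
\begin{equation}\label{eq:cnn}
z_{l,c}[i]=b_{l,c}+\sum_{c'=1}^{C_{l-1}}\sum_{j\in K_l}w_{l,c,c'}[j]\;y_{l-1,c'}[s_li+j],
\qquad y_0=x,\quad y_l=\sigma(z_l).
\end{equation}
The function of the network is $\mu(\theta)=(z_{L,c}[0])_c$. The parameter $\theta\in\RR^p$ consists of the filters and the biases. Our results also hold if all biases are fixed to zero.

Only the positions $I_L=\{0\}$ and $I_{l-1}=s_lI_l+K_l$ enter the function. So this is an architecture with $e=1$, $d=C_0|I_0|$, $m=C_L$ and $N=\sum_{0<l<L}C_l|I_l|$. Fully connected networks are the case $D=0$. We assume that
\begin{equation}\label{eq:width}
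|K_l|\ge2\quad\text{or}\quad C_{l-1},C_l\ge2\qquad\text{for each }0<l<L .
\end{equation}
This is needed only for Theorem~\ref{thm:cnnsing}a) and its consequences.

\begin{definition}
A parameter is \emph{redundant} if, in some hidden layer $l$, all incoming filters of a channel vanish, or all outgoing filters of a channel vanish, or two of the neurons $z_{l,c}[j]$ with $j\in K_{l+1}$ are equal. It is \emph{separated} if it is not redundant and $z_{l,c}[i]\ne z_{l,c'}[i']$ for all hidden layers $l$, all $c\ne c'$ and all $i,i'\in\ZZ^D$.
\end{definition}

\begin{theorem}\label{thm:cnncrit}
The function space of a convolutional network has dimension $p$. The critical points of $\mu$ are exactly the redundant parameters.
\end{theorem}

Let $G$ be the group that permutes the channels within each hidden layer. Sparse filters can have another symmetry, observed for one channel in \cite{SMK1}. Extend the filters by zero, and choose vectors $v_{l,c}\in\ZZ^D$ with $v_{0,c}=v_{L,c}=0$. Keep the biases and put
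\begin{equation}\label{eq:shift}
w^*_{l,c,c'}[j]=w_{l,c,c'}[\,j+v_{l-1,c'}-s_lv_{l,c}\,].
\end{equation}
If these filters are supported in the windows $K_l$, we call the new parameter a \emph{shift} of $\theta$. Its neurons are $z_{l,c}[i+v_{l,c}]$, so it has the same function.

\begin{theorem}\label{thm:cnnsing}
Let $f$ lie in the function space of a convolutional network.
\begin{enumerate}[a)]
\item If $f$ is computed by a redundant parameter, then its fiber is infinite and $f$ is singular.
\item Otherwise the fiber is finite and $f$ is interior. Near $f$, the variety $\CM$ is a union of distinct smooth branches, one for each $G$-orbit in the fiber.
\item If $f=\mu(\theta)$ with $\theta$ separated, then the fiber consists of the $G$-orbits of the shifts of $\theta$.
\end{enumerate}
In particular, $f$ is smooth if and only if its fiber is a single $G$-orbit.
\end{theorem}

\begin{corollary}\label{cor:mlp}
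Consider a fully connected network whose input and hidden layers have width at least two. The following conditions on a parameter $\theta$ are equivalent:
\begin{enumerate}[a)]
\item $\theta$ is a critical point of $\mu$;
\item $\mu(\theta)$ is singular;
\item the fiber of $\mu(\theta)$ is larger than $G\theta$;
\item $\mu(\theta)$ can be computed with one neuron fewer in some hidden layer.
\end{enumerate}
\end{corollary}

Next we consider data $(x^{(\alpha)},y^{(\alpha)})\in\RR^d\times\RR^m$, $\alpha=1,\dots,M$, and the loss
\[
\mathcal L(\theta)=\sum_{\alpha=1}^M\big\|\mu(\theta)(x^{(\alpha)})-y^{(\alpha)}\big\|^2 .
\]

\begin{theorem}\label{thm:opt}
Consider a convolutional network, and let $M\ge2p$. For generic data, every critical point $\theta$ of $\mathcal L$ that is not redundant has a nondegenerate Hessian, and $\mu(\theta)$ is a smooth interior point. Moreover:
\begin{enumerate}[a)]
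\item If every hidden layer has one channel, then redundant parameters compute constant functions.
\item Otherwise, for a non-empty open set of data, some critical point of $\mathcal L$ computes a non-constant singular function.
\end{enumerate}
\end{theorem}

Our last result leaves the polynomial setting. The \emph{sensitivity} $g_j$ of a neuron is the derivative of the network's function with respect to a constant added to $\sigma(z_j)$.

\begin{theorem}\label{thm:analytic}
Let $\sigma_0\colon\RR\to\RR$ be real analytic, and let $\sigma(z)=\sigma_0(z)+a_1z+\dots+a_rz^r$.
\begin{enumerate}[a)]
\item If $r\ge6NP$, then for almost all $a\in\RR^r$, Theorems~\ref{thm:fibers}a) and~\ref{thm:diff} hold for real wirings.
\item Fix an architecture whose $F_j$ and $F_\out$ are arbitrary real analytic functions of $\theta\in\RR^p$, $x$ and the preceding $h_i$. Let $r\ge6Np$. For almost all $a$, the following holds at every $\theta$ whose neurons are non-constant and distinct, with non-zero sensitivities: every parameter with the same function has the same neurons, up to order.
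\end{enumerate}
\end{theorem}

Part b) includes transformers with softmax attention and with layer normalization regularized by a positive constant.

\begin{remark}
The degree has to grow with the network. If $N>r+1$, then $\sigma(x_1+1),\dots,\sigma(x_1+N)$ are linearly dependent, and Theorem~\ref{thm:diff} fails.

The perturbation in Theorem~\ref{thm:analytic} is also needed. Take $\sigma=\tanh$ and the minimal wiring $F=(x,\;x+1,\;h_1+h_2)$. The functions $u=\tanh x$ and $v=\tanh(x+1)$ satisfy $v-u=\tanh(1)(1-uv)$. Hence $(1-v^2)u$ lies in the span of $1,u,v,1-v^2$. These five functions are the derivatives of $\nu$ in the directions $\dot F_2=h_1$, $\dot F_\out=1,h_1,h_2$ and $\dot F_2=1$. So $d_F\nu$ is not injective.
\end{remark}

\section{Variation of the activation}\label{sec:var}

We prove Corollary~\ref{cor:indep}, Proposition~\ref{prop:limit} and Theorem~\ref{thm:diff} under the assumption that \emph{$a_1,\dots,a_r$ are algebraically independent over $\QQ$}. This suffices. Each of the three statements is a first-order condition on $a\in\RR^r$. By Tarski--Seidenberg, the set where one of them fails is semialgebraic and defined over $\QQ$. It has measure zero, so it lies in a proper algebraic subset defined over $\QQ$. All other results on the activation \eqref{eq:sigma} are deduced from these three statements.

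We write $A_1,\dots,A_r$ for indeterminates standing for the coefficients of $\sigma$. The derivative in the direction of a polynomial $q=\sum_{\rho=1}^rq_\rho z^\rho$ is $\delta_q=\sum_\rho q_\rho\,\partial/\partial A_\rho$. The first lemma says that an identity which holds at a generic activation can follow any change of that activation.

\begin{lemma}\label{lem:deform}
Let $E\in\QQ[A,U_1,\dots,U_\tau,x]$ and $u\in\CC((t))^\tau$. Evaluate $E$ and its derivatives at $(A,U)=(a,u)$. If $E\in t\,\CC[[t]][x]$, then for each $\rho$ there is $\dot u\in\CC((t))^\tau$ with
\begin{equation}\label{eq:deform}
\frac{\partial E}{\partial A_\rho}+\sum_{i=1}^\tau\dot u_i\frac{\partial E}{\partial U_i}\in t\,\CC[[t]][x].
\end{equation}
If $u\in\CC^\tau$ and $E=0$, then this expression is zero for some $\dot u\in\CC^\tau$.
\end{lemma}

\begin{proof}
In characteristic zero, derivations extend to field extensions. So the derivation $\partial/\partial a_\rho$ of $\QQ(a)$ extends to a derivation $\partial$ of $\CC$. Applied to coefficients, it gives a derivation of $\CC((t))[x]$ that preserves $t\,\CC[[t]][x]$. Apply it to $E(a,u,x)$ and put $\dot u=\partial u$.
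\end{proof}

For $Q\in\CC[x,h,h']$, let $Q|_F\in\CC[x]$ be the result of substituting $h_j=\sigma(z_j)$ and $h_j'=\sigma'(z_j)$.

\begin{proposition}\label{prop:indep}
Let $F$ be a wiring whose neurons are non-constant and distinct, and let $0\neq Q\in\CC[x,h,h']$. Suppose that the coefficients of $F$ and $Q$ lie in a $\QQ$-algebra generated by $\tau<3P$ numbers. Then $Q|_F\ne0$.
\end{proposition}

\begin{proof}
Suppose that $Q|_F=0$. Consider the iterated partial derivatives of $Q$ with respect to $h,h'$ that are non-zero but vanish under the substitution. We replace $Q$ by one of maximal order. Since $Q\notin\CC[x]$, there is a largest $j$ such that $h_j$ or $h_j'$ occurs in $Q$. By maximality of the order, the polynomials
\[
R_j=(\partial Q/\partial h_j)|_F,\qquad S_j=(\partial Q/\partial h_j')|_F
\]
are not both zero.

Write the coefficients of $F$ and $Q$ as polynomials in the generators $u\in\CC^\tau$. Then $Q|_F=E(a,u,x)$ for a polynomial $E$ over $\QQ$. We have
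\[
\delta_q\big(\sigma(z_i)\big)=q(z_i)+\sigma'(z_i)\,\delta_qz_i,\qquad
\delta_q\big(\sigma'(z_i)\big)=q'(z_i)+\sigma''(z_i)\,\delta_qz_i ,
\]
and $\delta_qz_i$ is a combination of $q(z_1),\dots,q(z_{i-1})$. Therefore
\[
\delta_qE=\sum_{i\le j}\big(R_i\,q(z_i)+S_i\,q'(z_i)\big),
\]
where $R_i,S_i\in\CC[x]$ do not depend on $q$, and $R_j,S_j$ are as above. By Lemma~\ref{lem:deform}, the linear map $q\mapsto\delta_qE$ has rank at most $\tau$.

Choose $3P$ generic points $x^{(\alpha)}$. The numbers $z_i(x^{(\alpha)})$ are non-zero and pairwise distinct, and $(R_j,S_j)$ vanishes at none of the points. There are at most $3NP$ such numbers and $r\ge6NP$. By Hermite interpolation, we can prescribe $q$ and $q'$ at all of them while keeping $q(0)=0$. So $\delta_qE$ takes arbitrary values at the $3P$ points. The rank is thus at least $3P>\tau$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:indep}
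\begin{enumerate}[a)]
\item If the pruning steps (i) and (ii) do not apply to a wiring, then its neurons are non-constant and distinct.
\item Let $\zeta_1,\dots,\zeta_k$ be distinct non-constant neurons of any wiring. Then the monomials of degree at most $e$ in $x,\sigma(\zeta_1),\dots,\sigma(\zeta_k)$ are linearly independent over $\CC$.
\end{enumerate}
\end{corollary}

\begin{proof}
For a), use induction on $j$. Apply Proposition~\ref{prop:indep} to the first $j-1$ neurons, with $Q=F_j-\gamma$ for a constant $\gamma$, and with $Q=F_j-F_i$ for $i<j$.

For b), apply the steps (i) and (ii) as long as possible. By a), the remaining neurons are exactly the distinct non-constant neurons of the original wiring. The pruned wiring and a relation $Q$ of degree at most $e$ have at most $2P$ coefficients together, so Proposition~\ref{prop:indep} applies.
\end{proof}

Backpropagation defines polynomials $\Gamma_j\in\CC[x,h,h']^m$ by
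\[
\Gamma_j=\frac{\partial F_\out}{\partial h_j}+\sum_{i>j}\Gamma_i\,h_i'\,\frac{\partial F_i}{\partial h_j}.
\]
The sensitivities are $g_j=\Gamma_j|_F$. Expanding this recursion and \eqref{eq:forward} as sums over increasing chains of indices gives
\begin{equation}\label{eq:backward}
\Delta_F(\dot F)=\dot F_\out+\sum_j\Gamma_j\,h_j'\,\dot F_j,\qquad
\delta_q\,\nu(F)=\sum_jg_j\,q(z_j).
\end{equation}

\begin{lemma}\label{lem:sens}
If $F$ is minimal, then $\Delta_F$ is injective and all sensitivities $g_j$ are non-zero.
\end{lemma}

\begin{proof}
Consider a sum $R_0+\sum_i\Gamma_ih_i'R_i$ in which the $R_i$ do not involve $h'$. It vanishes only if all its terms do. Indeed, $\Gamma_i$ involves only the $h_k'$ with $k>i$. So, for the least $i$ with $\Gamma_iR_i\ne0$, no other term contains $h_i'$.

Since every $h_j$ occurs in $F$, downward induction gives $\Gamma_j\neq0$ for all $j$. Then \eqref{eq:backward} shows that $\Delta_F$ is injective. Finally, $g_j\ne0$ by Corollary~\ref{cor:indep}a) and Proposition~\ref{prop:indep}.
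\end{proof}

\section{The function space and its Zariski closure}\label{sec:closure}

The following proposition is the central step of the paper. It shows that a network can approximate a function only by approximating each of its neurons, however large the weights are.

\begin{proposition}\label{prop:limit}
Let $z_j$ be a neuron of a minimal wiring $F$. Let $F^{(k)}\in\U$ have neurons $z_i^{(k)}$, and suppose that $\nu(F^{(k)})\to\nu(F)$. Then $\min_i\|z_i^{(k)}-z_j\|\to0$.
\end{proposition}

\begin{proof}
Suppose not. For $\varepsilon>0$, consider the semialgebraic set of wirings whose neurons all have distance at least $\varepsilon$ from $z_j$. For some $\varepsilon$, the function $\nu(F)$ lies in the closure of its image. Semialgebraic choice gives a semialgebraic curve $\tilde F(t)$, $t>0$, in this set with $\|\nu(\tilde F(t))-\nu(F)\|<t$. Its coordinates have Puiseux expansions at $0$ \cite{BCR}. After replacing $t$ by a power, $\tilde F$ has coefficients in $\CC((t))$, and
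\[
\nu(\tilde F)-\nu(F)\in t\,\CC[[t]][x]^m .
\]
Each neuron $\tilde z_i$ of $\tilde F$ either has a pole at $t=0$ or has a limit $\bar z_i\ne z_j$. By Lemma~\ref{lem:sens}, we may restrict to one output coordinate in which $g_j\ne0$.

Choose $2P+1$ generic points $x^{(\alpha)}\in\CC^d$. They satisfy:
\begin{enumerate}[(1)]
\item The numbers $z_i(x^{(\alpha)})$ are non-zero and pairwise distinct, and $g_j(x^{(\alpha)})\ne0$.
\item If $\tilde z_i$ has a pole, then so does each $\tilde z_i(x^{(\alpha)})$.
\item If $\tilde z_i$ has no pole, then $\bar z_i(x^{(\alpha)})\ne z_j(x^{(\beta)})$ for all $\alpha,\beta$.
\end{enumerate}
Condition (3) holds for $\alpha=\beta$ because $\bar z_i\ne z_j$, and for $\alpha\ne\beta$ because $z_j$ is not constant.

We apply Lemma~\ref{lem:deform} to $E=\nu(\tilde F)-\nu(F)$, where $u$ lists the at most $2P$ coefficients of $F$ and $\tilde F$. There is a non-zero vector $\lambda\in\CC((t))^{2P+1}$ with
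\[
\sum_\alpha\lambda_\alpha\,\frac{\partial E}{\partial U_i}(x^{(\alpha)})=0\qquad\text{for all }i .
\]
Rescale it so that all entries lie in $\CC[[t]]$ and some entry $\lambda_\beta$ is a unit. Then \eqref{eq:deform} and \eqref{eq:backward} give
\begin{equation}\label{eq:moments}
\sum_{\alpha,i}\lambda_\alpha\,\tilde g_i(x^{(\alpha)})\,q\big(\tilde z_i(x^{(\alpha)})\big)
-\sum_{\alpha,i}\lambda_\alpha\,g_i(x^{(\alpha)})\,q\big(z_i(x^{(\alpha)})\big)\;\in\;t\,\CC[[t]]
\end{equation}
for $q=z,\dots,z^r$. By linearity, \eqref{eq:moments} holds for all $q\in z\,\CC[[t]][z]$ of degree at most $r$.

Put $\xi=z_j(x^{(\beta)})$. Let $q$ be the product of the following factors:
\begin{itemize}
\item $z$, and $z-z_i(x^{(\alpha)})$ for all $(i,\alpha)\ne(j,\beta)$;
\item for each value $\eta=\tilde z_i(x^{(\alpha)})$, the factor $z-\eta$ if $\eta\in\CC[[t]]$, and $1-z/\eta$ otherwise.
\end{itemize}
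Then $q$ has coefficients in $\CC[[t]]$ and degree at most $2N(2P+1)\le r$. By (1)--(3), every factor is a unit at $z=\xi$. The first sum in \eqref{eq:moments} vanishes. The second equals $\lambda_\beta\,g_j(x^{(\beta)})\,q(\xi)$, which is a unit. This is a contradiction.
\end{proof}

We will use an elementary fact about finite-dimensional spaces. If vectors $v_i^{(k)}$ converge to linearly independent vectors $v_i$, and $\sum_i\gamma_i^{(k)}v_i^{(k)}\to\sum_i\gamma_iv_i$, then $\gamma_i^{(k)}\to\gamma_i$.

\begin{proof}[Proof of Theorem~\ref{thm:fibers}]
The $n$ neurons of $F$ are distinct and non-constant. So, by Proposition~\ref{prop:limit}, they are approximated by $n$ different neurons of any approximating sequence, none of which is an appended zero neuron. This proves b).

For a), the ``if'' direction is clear. Conversely, prune the given wiring to a minimal wiring $\tilde F$. Apply Proposition~\ref{prop:limit} to constant sequences, in both directions. It shows that $F$ and $\tilde F$ have the same neurons, and we relabel so that $\tilde z_j=z_j$. The polynomials $F_j-\tilde F_j$ and $F_\out-\tilde F_\out$ have degree at most $e$ and vanish under $h_i=\sigma(z_i)$. They are zero by Corollary~\ref{cor:indep}b).

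For c), relabel $F^{(k)}$ so that $z_j^{(k)}\to z_j$ for all $j$. The monomials of degree at most $e$ in $x$ and the $\sigma(z_i^{(k)})$ converge to a linearly independent family. Their combinations $z_j^{(k)}$ and $\nu(F^{(k)})$ converge to $z_j$ and $\nu(F)$. Hence their coefficients converge to those of $F$.
\end{proof}

\section{Critical points of the parametrization}\label{sec:crit}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
Prune $F$ by the steps (i) and (ii) as long as possible, and call the result $F^\circ$. By Corollary~\ref{cor:indep}a), its neurons are the distinct non-constant neurons of $F$. Thus
\[
d_F\nu(\dot F)=\overline\Delta_F(\dot F)|_{F^\circ}.
\]
The coefficients of $F^\circ$ and $\overline\Delta_F(\dot F)$ are polynomials in the coefficients of $F,\dot F$ and in the numbers $\sigma(\gamma),\sigma'(\gamma)$ attached to constant neurons. These are at most $2P+2N<3P$ numbers. Proposition~\ref{prop:indep}, applied to each output coordinate, gives the first assertion. For minimal $F$ we have $\overline\Delta_F=\Delta_F$, which is injective by Lemma~\ref{lem:sens}.
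\end{proof}

In the rest of this section we consider a convolutional network and allow complex parameters. The \emph{neurons of $\theta$} are the $z_{l,c}[i]$ with $i\in I_l$, including the outputs. The \emph{window} of a neuron in a layer $l\geq2$ consists of the neurons of layer $l-1$ that appear in \eqref{eq:cnn}. Neurons in one channel differ by a translation of the input variables.

Let $z$ be a neuron in a layer $l\ge2$. Collecting equal terms and constant terms in \eqref{eq:cnn}, we get
\begin{equation}\label{eq:parents}
z=b+\sum_\zeta w_\zeta\,\sigma(\zeta),\qquad w_\zeta\ne0,
\end{equation}
where the $\zeta$ are distinct non-constant neurons in the window of $z$. We call them the \emph{parents} of $z$, and we call iterated parents \emph{ancestors}. By Corollary~\ref{cor:indep}b), the polynomial $z$ determines the expression \eqref{eq:parents}, and $z$ is non-constant exactly when it has a parent. Without biases, all neurons vanish at $x=0$, so $b=0$.

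\begin{lemma}\label{lem:layers}
Non-constant neurons in different layers are distinct. A generic parameter is separated.
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:indep}b), a non-constant neuron in a layer $l\ge2$ is not an affine function of $x$. If it equals a neuron in a layer $l'\ge2$, then the two have the same parents. The first claim follows by induction.

For the second, take all filter entries non-zero and proceed layer by layer. The neurons of the first layer are non-constant. If those of layer $l-1$ are distinct and non-constant, then those of layer $l$ are non-constant. Neurons in one channel are then distinct, since a non-constant polynomial differs from its translates. An equality $z_{l,c}[0]=z_{l,c'}[i]$ with $c\neq c'$ requires a shared input variable, which leaves finitely many $i$. Each such equality is destroyed by rescaling the filters of channel $c$, so it is a proper algebraic condition.
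\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cnncrit}]
A redundant parameter lies on a line along which $\mu$ is constant. If the outgoing filters of a channel vanish, we vary an incoming weight. If its incoming filters vanish, the channel is constant. We then vary an outgoing weight and compensate with a bias; without biases the channel is zero and no compensation is needed. If two neurons in a window are equal, we move weight from one to the other. In each case $d_\theta\mu$ is not injective.

Now let $\theta$ be non-redundant. By induction on the layer, all hidden neurons are non-constant. Suppose that $d_\theta\mu(\dot\theta)=0$, and consider the polynomials $\dot z$ of \eqref{eq:forward}, with the variables of equal neurons identified. By Theorem~\ref{thm:diff}, $\dot z_{L,c}[0]=0$ for all $c$.

Assume that each channel $c$ of layer $l+1\geq2$ has a position $i$ with $\dot z_{l+1,c}[i]=0$. This equation reads
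\[
\dot b_{l+1,c}+\sum_{c',j}\Big(\dot w_{l+1,c,c'}[j]\,h_{c',j}+w_{l+1,c,c'}[j]\,h'_{c',j}\,\dot z_{l,c'}[s_{l+1}i+j]\Big)=0,
\]
where $h_{c',j},h'_{c',j}$ are the variables of the window. These variables are distinct, because $\theta$ is not redundant. By Lemma~\ref{lem:layers}, they do not occur in the polynomials $\dot z_{l,c'}$. Hence every term vanishes. So $\dot\theta$ is zero in layer $l+1$. Moreover, each channel $c'$ of layer $l$ has a non-zero outgoing weight, so $\dot z_{l,c'}$ vanishes at some position.

We continue down to the first layer, where $\dot z_{1,c}[i]=0$ directly gives $\dot b_{1,c}=0$ and $\dot w_{1,c,c'}=0$. Thus $d_\theta\mu$ is injective. Non-redundant parameters exist by Lemma~\ref{lem:layers}, so $\dim\M=p$.
\end{proof}

\section{Singular points and the boundary}\label{sec:sing}

The sets $\mu(\CC^p)$ and $\nu(\W)$ are constructible and Zariski dense in $\CM$. So they are also dense in the Euclidean topology.

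\begin{proof}[Proof of Theorem~\ref{thm:sing}]
The neurons of $F$ are distinct, so only the identity relabeling fixes $F$. Choose a compact neighborhood $B$ of $F$ in $\widehat\W$ that consists of relabeled minimal wirings and is disjoint from its images under non-trivial relabelings. By Theorem~\ref{thm:fibers}a), $\nu$ is injective on $B$. Hence it is a homeomorphism onto the compact set $\nu(B)\subseteq\CM$. By Theorem~\ref{thm:fibers}c), this set contains all points of $\nu(\W)$ close to $\nu(F)$. By density, it is a neighborhood of $\nu(F)$ in $\CM$.

By Theorem~\ref{thm:diff}, $\nu$ is an immersion at $F$ on each linear space $\pi\U$ containing $F$. So it embeds the germ of each copy $\pi\W$ through $F$. If there is only one such copy, the germs of $\widehat\W$ and $\CM$ are isomorphic. Otherwise the copies are distinct irreducible varieties of the same dimension. Both germs are then reducible, and hence singular.
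\end{proof}

In a convolutional network, a zero filter entry can make a neuron unused even though its channel is needed. So we need a version of Theorem~\ref{thm:fibers}c) for whole channels.

\begin{proposition}\label{prop:channels}
Let $\theta$ and $\theta^{(k)}$ be complex parameters of a convolutional network with $\mu(\theta^{(k)})\to\mu(\theta)$. There is a parameter $\theta^*$ with $\mu(\theta^*)=\mu(\theta)$ such that:
\begin{enumerate}[a)]
\item if $\theta$ is real, then so is $\theta^*$;
\item if $\theta^*$ is not redundant, then a subsequence of $\theta^{(k)}$ converges to $\theta^*$;
\item if $\theta$ is separated, then $\theta^*$ is a shift of $\theta$ up to $G$, and is not redundant.
\end{enumerate}
\end{proposition}

\begin{proof}
Pass to a subsequence along which each neuron of $\theta^{(k)}$ either converges or tends to infinity.

Suppose that a neuron $u^{(k)}$ in layer $l'$ of $\theta^{(k)}$ converges to a non-constant neuron $z$ in layer $l$ of $\theta$. The ancestors of $z$, connected by \eqref{eq:parents}, form a minimal wiring with output $z$. The iterated windows of $u^{(k)}$ form a wiring with output $u^{(k)}$. By Proposition~\ref{prop:limit}, each parent of $z$ is the limit of a neuron of the latter wiring, which lies in a layer below $l'$. Induction on $l$ gives $l'\ge l$. Applying this inequality to the parents, we obtain:
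\begin{equation}\label{eq:match}
\text{if $l'=l$, then each parent of $z$ is the limit of a neuron in the window of $u^{(k)}$.}
\end{equation}

Call a channel \emph{good} if one of its neurons for $\theta^{(k)}$ converges to a non-constant neuron $z$ of $\theta$ in the same layer. By translation, all its neurons then converge. We define the incoming parameters of each channel of $\theta^*$ as follows.
\begin{itemize}
\item For a good channel in the first layer, take the limit of its parameters. These are the coefficients of $z$.
\item For a good channel in a later layer, use the expression \eqref{eq:parents} of $z$. Take the bias $b$, and place each weight $w_\zeta$ on one neuron of the window that converges to $\zeta$. Such a neuron exists by \eqref{eq:match}, and its channel is good. Set the remaining weights to zero.
\item For the other hidden channels, take zero.
\item An output channel that is not good has a constant limit. Take zero filters and that constant as bias.
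\end{itemize}
By induction on the layer, the neurons of $\theta^*$ in good channels are the limits of those of $\theta^{(k)}$. Hence $\mu(\theta^*)=\mu(\theta)$, and a) holds by construction.

If $\theta^*$ is not redundant, then all hidden channels are good, and the neurons of each window converge to distinct non-constant polynomials. Together with $1$, their activations are linearly independent by Corollary~\ref{cor:indep}b). So the coefficients in \eqref{eq:cnn} converge, which proves b).

Let $\theta$ be separated. The parents of a neuron are then the members of its window that have non-zero weight. By downward induction, each hidden channel of $\theta$ contains an ancestor of an output. By \eqref{eq:match}, this ancestor is the limit of a neuron of $\theta^{(k)}$ in the same layer. Different channels of $\theta$ are not translates of each other, so they use different channels of $\theta^{(k)}$. Thus all hidden channels are good. After permuting channels,
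\[
z^{(k)}_{l,c}[i]\to z_{l,c}[i+v_{l,c}]\qquad\text{for all }i
\]
and some vectors $v_{l,c}$. These limits are distinct within each hidden layer. So there is no choice in placing the weights, and the construction gives exactly \eqref{eq:shift}. A shift of a separated parameter is again separated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cnnsing}]
Part c) is Proposition~\ref{prop:channels} for a constant sequence, and it holds for complex parameters too. If all filter entries are non-zero, a shift must satisfy $v_{l-1,c'}=s_lv_{l,c}$ throughout, which forces $v=0$. With Lemma~\ref{lem:layers}, this shows that the fiber of a generic parameter is one $G$-orbit.

For b), Proposition~\ref{prop:channels} shows that every sequence of complex parameters with $\mu(\theta^{(k)})\to f$ has a subsequence converging to a real non-redundant parameter. So the complex fiber is real and compact. It is discrete by Theorem~\ref{thm:cnncrit}, hence finite.

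Choose representatives $\theta_1,\dots,\theta_\kappa$ of its orbits. Take small closed balls $B_i\subset\CC^p$ centered at them, on which $\mu$ is an embedding, such that the sets $GB_i$ are disjoint. The compact set $\bigcup_i\mu(B_i)$ contains all points of $\mu(\CC^p)$ near $f$, and hence all points of $\CM$ near $f$. No two branches $\mu(B_i)$ have the same germ, since a generic fiber is one orbit. A real point of $\mu(B_i)$ has a unique preimage in $B_i$, which is then fixed by conjugation. Therefore $f$ is interior.

For a), the fiber contains a line by the proof of Theorem~\ref{thm:cnncrit}. Let $Z\subsetneq\CC^p$ be the variety of critical points of $\mu$. We claim that every hypersurface in $Z$ is contained in a union of the linear spaces
\[
H_c=\{\text{the outgoing filters of channel $c$ in layer $L-1$ vanish}\}.
\]
Indeed, by \eqref{eq:width}, every other vanishing condition in the definition of redundancy has codimension at least two. At the remaining points of $Z$, take the first layer $l$ with two equal neurons in a window. They are non-constant, so they lie in different channels. By Corollary~\ref{cor:indep}b), the incoming filters of one of these channels are determined by the other parameters. This gives codimension at least $C_{l-1}|K_l|\ge2$, which proves the claim.

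Now suppose that $\theta$ is redundant and $f=\mu(\theta)$ is smooth. Near each point of the fiber, $\mu$ is a holomorphic map between manifolds of dimension $p$, and $Z$ is the zero set of its Jacobian determinant. So every irreducible component of $Z$ that meets the fiber is a hypersurface, and therefore equals some $H_c$. In particular, $\theta\in H_c$ for some $c$. Setting the incoming filters of this channel to zero does not change $f$. Hence the linear space where these incoming filters vanish meets the fiber. It is contained in $Z$, but in no $H_{c'}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mlp}]
For $D=0$, a non-redundant parameter is separated and has no shift other than itself. So each of a), b), c) is equivalent to redundancy, by Theorems~\ref{thm:cnncrit} and~\ref{thm:cnnsing}. From a redundant parameter we can delete or merge a neuron, which gives d). Conversely, adding a zero neuron to a narrower network gives a redundant parameter, so d) implies b).
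\end{proof}

\section{Optimization}\label{sec:opt}

We combine the count of normal spaces from \cite{KMST} with a standard count of sample points, as in \cite{Sontag}. For inputs $X=(x^{(1)},\dots,x^{(M)})$, let $\mu_X(\theta)\in\RR^{mM}$ be the vector of values of $\mu(\theta)$. Let $\Theta\subseteq\RR^p$ be the open set of non-redundant parameters.

\begin{lemma}\label{lem:sample}
If $M\ge2p$ and $X$ is generic, then $\mu_X$ is an immersion on all of $\Theta$.
\end{lemma}

\begin{proof}
For $\theta\in\Theta$ and a unit vector $\dot\theta$, the polynomial map $d_\theta\mu(\dot\theta)$ is non-zero by Theorem~\ref{thm:cnncrit}. So the triples $(\theta,\dot\theta,X)$ for which it vanishes at all inputs form a semialgebraic set of dimension at most $2p-1+M(d-1)<Md$. A generic $X$ is not in its projection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Fix $X$ as in Lemma~\ref{lem:sample}, and write $Y\in\RR^{mM}$ for the labels. The derivative of $\nabla_\theta\mathcal L$ with respect to $Y$ is $-2(d_\theta\mu_X)^\top$, which is surjective on $\Theta$. Hence
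\[
\mathcal N=\{(\theta,Y)\in\Theta\times\RR^{mM}:\nabla_\theta\mathcal L=0\}
\]
is a manifold of dimension $mM$. It is a bundle of affine spaces over $\Theta$. The differential of its projection to $Y$ is invertible exactly where the Hessian of $\mathcal L$ is nondegenerate. By Sard's theorem, for almost all $Y$ all critical points in $\Theta$ are nondegenerate.

The parameters with a singular function lie in a proper algebraic subset. The part of $\mathcal N$ above them has dimension less than $mM$, so its projection misses almost all $Y$. Smooth functions are interior by Theorem~\ref{thm:cnnsing}. The exceptional data form a semialgebraic set of measure zero, which proves the main assertion.

For a), suppose that every hidden layer has one channel. A zero filter makes the output constant. If two neurons in a window are equal, then they are translates of each other and hence constant. Again the output is constant.

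For b), we use the duplication of Fukumizu and Amari \cite{FA}. Remove a channel from a hidden layer that has at least two. Take a non-redundant parameter of the narrower network, generic inputs, and the labels it produces. By Lemma~\ref{lem:sample}, it is a nondegenerate minimum of the loss. By the implicit function theorem, a critical point with a non-constant function persists for all nearby data.

Duplicate a channel of that layer, and give each copy half of its outgoing filters. This identifies the narrower parameter space with the fixed space of a transposition in $G$. The transposition is orthogonal and preserves $\mathcal L$, so the gradient at a fixed point lies in the fixed space. The duplicated point is therefore critical for $\mathcal L$. It is redundant, so its function is singular.
\end{proof}

\section{Non-polynomial activations}\label{sec:analytic}

For exact identities, Sard's theorem can replace the derivation in Lemma~\ref{lem:deform}.

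\begin{lemma}\label{lem:sard}
Let $E(A,U,x)$ be real analytic on $\RR^r\times\RR^\tau\times\RR^d$. For almost all $a$, the following holds for every $u$ with $E(a,u,\cdot)=0$. At $(a,u)$, each function $\partial E/\partial A_\rho$ is a real linear combination of the functions $\partial E/\partial U_i$.
\end{lemma}

\begin{proof}
The set of pairs $(a,u)$ with $E(a,u,\cdot)=0$ is the zero set of the analytic function $\int_{[0,1]^d}E^2\,dx$. So it is a countable union of analytic submanifolds \cite{BM}. By Sard's theorem, almost every $a$ is a regular value of the projection of each of them to $\RR^r$. At each point above such an $a$, one of the submanifolds then has a tangent vector $(e_\rho,\dot u)$, where $e_\rho$ is the $\rho$-th unit vector. Differentiate $E=0$ along it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
The functions $E$ in the proofs of Propositions~\ref{prop:indep} and~\ref{prop:limit} are now analytic. They are built from $\sigma$, $\sigma'$ and polynomials over $\QQ$, so there are countably many. Choose $a$ such that Lemma~\ref{lem:sard} holds for all of them.

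The proof of Proposition~\ref{prop:indep} uses only the conclusion of this lemma, interpolation by $q$, and points at which finitely many non-zero functions do not vanish. Such points exist for analytic functions. So that proposition holds for real coefficients and real generators. Corollary~\ref{cor:indep}, Lemma~\ref{lem:sens} and Theorem~\ref{thm:diff} follow as before.

Next suppose that $\nu(\tilde F)=\nu(F)$, where the neurons of $F$ are non-constant and distinct, with non-zero sensitivities. Assume that $z_j$ is not a neuron of $\tilde F$. Choose real points satisfying (1) and (3) in the proof of Proposition~\ref{prop:limit}, with $\bar z_i=\tilde z_i$. Lemma~\ref{lem:sard} gives a real vector $\lambda\ne0$ for which the expression in \eqref{eq:moments} vanishes for every $q$ of degree at most $r$ with $q(0)=0$. Pick $\beta$ with $\lambda_\beta\ne0$. The polynomial $q$ constructed there leaves exactly one non-zero term, a contradiction. So every neuron of $F$ is a neuron of $\tilde F$. This is the only case of Proposition~\ref{prop:limit} needed for Theorem~\ref{thm:fibers}a), and part a) follows.

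The preceding paragraph uses only the formula $\delta_q\nu=\sum_jg_j\,q(z_j)$, which holds for any analytic wiring. For b), apply it to $E=\mu(\tilde\theta)-\mu(\theta)$, with $u=(\theta,\tilde\theta)$ and $2p+1$ points. The required degree is $2N(2p+1)\le r$. All $N$ distinct neurons of $\theta$ thus occur among the $N$ neurons of $\tilde\theta$.
\end{proof}

\end{document}
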